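\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of polynomial time in non-bifurcating phylogenetic tree inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shape of a phylogeny with \emph{polytomies} and \emph{sampled ancestors} is determined by its branches of positive length.
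Penalized likelihood can select these branches when a bifurcating tree containing them is supplied.
We ask how much data an efficient method needs when no such tree is supplied.
Under the two-state symmetric model, each tree $T$ has a Hellinger bound $k^*(T)$: every method that avoids false branches needs at least $k^*(T)/9$ sites to recover $T$.
We give a polynomial-time algorithm that, with high probability, reports no false branch and recovers any $N$-leaf tree from $k$ sites once $k\ge K\,k^*(T)^2\log^{11}(Nk)$.
Here $K$ is an absolute constant, and no bounds on branch lengths, degrees or depth are assumed.
Under the planted clique hypothesis, the exponent $2$ cannot be lowered.
The obstruction is a single large polytomy, in which exhaustive search detects a branch of length $\varphi$ from $\varphi^{-1-o(1)}$ sites while polynomial-time methods need $\varphi^{-2+o(1)}$.
\end{abstract}

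\maketitle

\section{Introduction}

Sequences collected during an outbreak, or from one lineage of B cells, are often related by a tree that is far from bifurcating.
One genotype may found many lineages at once, which gives a polytomy, and it may itself be present in the sample, which gives a sampled ancestor.
To describe such a history we must decide which branches have positive length.
Bayesian methods make this decision with reversible-jump MCMC \cite{lewis,gavryushkina}, at considerable computational cost.

Zhang, Dinh and Matsen \cite{zdm} set out to find a computationally efficient alternative.
They proved that an adaptive LASSO identifies the zero-length branches of a fixed, known topology as the sequences grow long.
They left open how the required sequence length depends on the size of the tree, and for real data they obtained the topology from a separate likelihood search.
Behind their program lies a more basic question.
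Suppose that an alignment contains enough information to determine a non-bifurcating tree.
Can an efficient method find that tree, and if it cannot, how much more data does it need?

Worst-case bounds over a class of trees are poorly suited to this question.
A short branch next to well-sampled clades can be much easier to detect than a long branch next to poorly sampled ones, and a large polytomy pools weak signals from many descendants.
We therefore compare an algorithm with the information bound $k^*(T)$ of the individual tree $T$.
This is the order of the sequence length needed to distinguish $T$ from the closest tree that lacks one of its branches, when both trees are known in advance.

In this paper we show that, for the two-state symmetric model and under the planted clique hypothesis, the worst-case price of polynomial time is exactly a square.
First, and unconditionally, one polynomial-time algorithm recovers every tree from $k^*(T)^2$ sites, up to a polylogarithmic factor (Theorem~\ref{theo:upper}).
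It receives only the alignment, and it recovers all polytomies and sampled ancestors.
When the sequences are too short it may omit branches, but with high probability it does not invent them.
Second, the planted clique hypothesis rules out every smaller exponent (Theorem~\ref{theo:lower} and Corollary~\ref{cor:exponent}).
The hard trees have at most one internal edge, and exhaustive likelihood maximization over them succeeds with about the square root of the data that efficient methods need.
The gap on these trees disappears if a bifurcating refinement is supplied.
Thus the assumption of a known topology can conceal the whole computational difficulty.

The algorithm is the harder part.
To see deep branches it must estimate ancestral states, and to do so it must propose clades before the rest of the tree is visible.
Some of these proposals will be wrong, and a polytomy offers exponentially many of them.
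We keep a list of candidate ancestral estimators, most of which may be meaningless, and use tests that remain valid for every candidate.
The tests let us cut the list back to a fixed polynomial size after each round while retaining the useful candidates.
The resulting polynomial has a high degree, and we do not propose the algorithm for practical use.

\section{Mathematical framework}

\subsection{Phylogenetic tree}

A \emph{tree} $T$ is unrooted, has leaves $1,\dots,N$ with $N\ge3$, and has internal vertices of arbitrary degree at least three.
Each edge $e$ has a finite length $q_e$.
Internal edges have positive length, so a polytomy is a vertex of degree greater than three.
A pendant edge may have length zero, in which case its leaf is a sampled ancestor.
As in \cite{zdm}, no two leaves are at distance zero.
Each internal vertex therefore meets at least two edges of positive length.

Deleting an edge divides the leaves into two sets, called a \emph{split}.
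Our target is the set $\Sigma(T)$ of splits of edges with positive length.
It determines the topology, the polytomies and the sampled ancestors.

Let $u$ be an internal vertex and $e=\{u,v\}$ an edge.
The set $C$ of leaves on the $v$ side of $e$ is a \emph{clade at $u$}, with parent $\pa(C)=u$ and root $\rt(C)=v$.
It \emph{faces} every vertex on the $u$ side of $e$, including $u$.
The clades contained in $C$ are its \emph{subclades}, and those with parent $v$ are its \emph{children}.
The \emph{hull} of a set of leaves is the smallest subtree containing it.
The hull of $C$ is the whole $v$ side of $e$, so disjoint clades have disjoint hulls.

\subsection{Substitution model}

We use the two-state symmetric, or Cavender--Farris--Neyman, model.
Put $\theta_e=e^{-2q_e}$ and $\eps_e=1-\theta_e$.
At one site, an arbitrary vertex receives a uniform state in $\{-1,1\}$, and the state changes independently across each edge $e$ with probability $\eps_e/2$.
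If $\sigma_v$ is the state of $v$, then
\[
\E[\sigma_u\sigma_v]=\theta(u,v):=\prod_{e\text{ on the path from $u$ to $v$}}\theta_e .
\]
We measure distance by $d(u,v)=-\log\theta(u,v)$.
The law of the leaf states is $P_T$, and the data are $k$ independent sites drawn from $P_T$.

\subsection{Estimators and the information bound}

An estimator maps the data to a set $\widehat\Sigma$ of splits.
An estimator that always returns $\Sigma(T)$ recovers $T$ without any data, so a comparison on an individual tree requires some control of false reports.

\begin{Definition}
An estimator is \emph{conservative} if $\widehat\Sigma\subset\Sigma(T')$ with probability at least $2/3$ under every tree $T'$.
The \emph{information bound} of $T$ is
\[
k^*(T)=\Big(\inf\big\{d_H^2(P_T,P_{T'}):\ \Sigma(T)\not\subset\Sigma(T')\big\}\Big)^{-1},
\]
where $d_H^2(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2$.
\end{Definition}

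The usual two-point argument, used in phylogenetics by Steel and Sz\'ekely \cite{ss}, explains the name.

\begin{Proposition}\label{prop:twopoint}
If a conservative estimator returns $\Sigma(T)$ with probability at least $2/3$ under $T$, then $k\ge k^*(T)/9$.
\end{Proposition}

\begin{proof}
If $\Sigma(T)\not\subset\Sigma(T')$, the event $\widehat\Sigma=\Sigma(T)$ has probability at most $1/3$ under $T'$.
The two laws of the data are therefore at total variation distance at least $1/3$.
This distance is at most $\sqrt k\,d_H(P_T,P_{T'})$.
\end{proof}

Our computational lower bound, and no other result, uses the following hypothesis \cite[Hypothesis 1]{hwx}.
The classical case is $\nu=1/2$.

\begin{Assumption}[Planted clique at density $\nu\in(0,1/2{]}$]\label{assump:pc}
Let $J=J(n)$ satisfy $\limsup\log J/\log n<1/2$.
Consider testing the random graph $G(n,\nu)$ against the same graph with a clique added on $J$ uniformly chosen vertices.
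For every randomized polynomial-time test, the two error probabilities sum to at least $1-o(1)$.
\end{Assumption}

\subsection{Related work}

Three lines of work are closest to ours.

\begin{itemize}
\item Methods based on distances between leaves, beginning with \cite{essw}, have guarantees that are exponential in the depth of the tree.
Short edges are contracted in \cite{gms}, and Daskalakis, Mossel and Roch \cite{dmrforest} allow arbitrary branch lengths and degrees by also removing deep edges.
Observed internal vertices are treated in \cite{choi}.
On balanced trees these guarantees for full recovery are polynomial in $N$, even when the edges have a small constant length.

\item Ancestral reconstruction gives logarithmic sequence length below the Kesten--Stigum threshold.
Mossel \cite{mossel} proved this for balanced trees.
It was extended to general bifurcating trees with bounded, discretized branch lengths in \cite{dmrsteel}, to averaged distances in \cite{rochdist}, and to maximum likelihood by Roch and Sly \cite{rs}.
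For these classes the efficient and unrestricted sequence lengths have the same order.

\item Maximum likelihood is NP-hard on worst-case alignments \cite{ct,rochhard}.
Learning tree models with singular transition matrices is as hard as learning noisy parities \cite{mr}.
Neither result concerns data drawn from the symmetric model, whose leaf distribution can be learned in polynomial time \cite{cgg,cddk}.
\end{itemize}

We know of no earlier bound for an efficient method in terms of the information bound of an arbitrary tree, and of no earlier statistical--computational gap for recovering the shape of a tree in this model.

Several of our tools are borrowed.
Linear estimators of ancestral states, and their relation to electrical conductance, are due to Evans, Kenyon, Peres and Schulman \cite{ekps}.
Our comparison between linear and optimal estimators follows the percolation bounds of Lyons \cite{lyons} and Marchal \cite{marchal}.
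Four-point tests on estimated ancestors appear in \cite{mossel,dmrsteel}, and closure rules for quartets appear in \cite{essw}.
Reading a data matrix from a bipartite part of a planted clique instance is an idea of Berthet and Rigollet \cite{br}; see also \cite{hwx}.

\section{Sequence length requirements for polynomial-time inference}

We first introduce a quantity that connects the information bound to correlations that an algorithm can measure.
We then state the upper and lower bounds.
The proofs are in the Appendix.

\subsection{Definitions and lemmas}

A \emph{probe} is a nonzero combination $Y=\sum_{i=1}^N w_i\sigma_i$ of leaf states with all $w_i\ge0$.
Its \emph{support} is $\{i:w_i>0\}$.
We write $\ip{Y}{Y'}$ for the correlation of two random variables, and $c_u(Y)=\ip{Y}{\sigma_u}$.

\begin{Definition}
For a set $A$ of leaves and a vertex $u$, let $a(A,u)$ be the maximum of $c_u(Y)^2$ over probes supported in $A$, with $a(\emptyset,u)=0$.
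For a clade $C$ put $a(C)=a(C,\pa(C))$.
Let $\eps(u)$ be the smallest positive $\eps_e$ among the edges at $u$.
The \emph{local signal} of $T$ is
\[
\kappa=\kappa(T)=\min_{\text{clades }C}a(C)\,\eps(\pa(C)).
\]
\end{Definition}

The two factors refer to the same vertex.
This is what allows a weak clade in one place and a short edge in another without multiplying their costs.

\begin{Lemma}\label{lem:probes}
Let $u$ be any vertex.
\begin{itemize}
\item[(i)] Any two probes satisfy $\ip{Y}{Y'}\ge c_u(Y)c_u(Y')$, with equality if all paths between their supports pass through $u$.
If all paths from the support of $Y$ to $u$ pass through $w$, then $c_u(Y)=\theta(u,w)c_w(Y)$.
\item[(ii)] For any sets of leaves, $a(A\cup B,u)\le a(A,u)+a(B,u)$.
\item[(iii)] Let $C_1,\dots,C_m$ be disjoint clades facing $u$, and let $Y_j,Y_j^*$ be probes supported in $C_j$.
Suppose that $c_u(Y_j)^2\ge\lambda c_u(Y_j^*)^2$ for all $j$, where $0<\lambda\le1$.
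Then some nonnegative combination $Y$ of the $Y_j$ satisfies $c_u(Y)^2\ge\lambda c_u(\sum_jY_j^*)^2$.
\end{itemize}
\end{Lemma}

When the local signal is small, a clade can be moved across an adjacent edge with little effect on the data.
This gives the next lemma.

\begin{Lemma}\label{lem:signal}
Every tree satisfies $\kappa(T)\ge 1/(8k^*(T))$.
\end{Lemma}

\subsection{The square is sufficient and necessary}

\begin{Theorem}\label{theo:upper}
There are an absolute constant $K$ and an estimator $\widehat\Sigma$, computable from the alignment in time polynomial in $N$ and $k$, with the following property.
For every tree $T$ under the two-state symmetric model and every $k$, with probability at least $1-1/(Nk)$:
\begin{itemize}
\item[(i)] $\widehat\Sigma\subset\Sigma(T)$;
\item[(ii)] $\widehat\Sigma=\Sigma(T)$ if $k\ge K\kappa(T)^{-2}\log^{11}(Nk)$, and hence if
\[
k\ge 64K\,k^*(T)^2\log^{11}(Nk).
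\]
\end{itemize}
\end{Theorem}

By Proposition~\ref{prop:twopoint}, if any conservative method recovers $T$ from $k_0$ sites, then this estimator recovers $T$ from $k_0^2$ sites up to a factor polylogarithmic in $Nk_0$.
The competing method may have unlimited running time and may be designed for $T$.

For the lower bound, fix a rational $p\in(0,1/3]$.
For a small rational $\varphi>0$, put $\ell=\log(1/\varphi)$ and $N=\lceil\ell^3/\varphi\rceil$.
Let $T_\emptyset$ be the star on $N$ leaves with substitution probability $p$ on every pendant edge.
Let $T_S$ have the same pendant edges and one internal edge, which separates the leaf set $S$ from its complement and has substitution probability $\varphi$.
The length of this edge is $\varphi+O(\varphi^2)$.
Define
\[
\mathcal F_\varphi=\{T_\emptyset\}\cup\{T_S:\ \ell^2\le|S|\le2\ell^3\}.
\]

\begin{Theorem}\label{theo:lower}
There is a constant $K_p$ such that, for all sufficiently small $\varphi$:
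\begin{itemize}
\item[(i)] $k^*(T)\le K_p/\varphi$ for every $T\in\mathcal F_\varphi$;
\item[(ii)] maximum likelihood over $\mathcal F_\varphi$ recovers each of its members with probability at least $1-\varphi$ when $k\ge K_p\ell^4/\varphi$.
\end{itemize}
Moreover, suppose that Assumption~\ref{assump:pc} holds at density $p/(1-p)$, and fix $\zeta\in(0,1)$.
\begin{itemize}
\item[(iii)] No randomized polynomial-time algorithm, given $k=\lfloor\varphi^{-2+\zeta}\rfloor$ sites, decides whether $T=T_\emptyset$ with error probability at most $1/3$ for all sufficiently small $\varphi$ and all $T\in\mathcal F_\varphi$.
\end{itemize}
\end{Theorem}

Taking $p=1/3$ and using (iii) with $\zeta/2$ gives the following.

\begin{Corollary}\label{cor:exponent}
Suppose that Assumption~\ref{assump:pc} holds at density $1/2$, and fix $\zeta\in(0,1)$ and $K>0$.
No randomized polynomial-time estimator recovers every tree $T$ with probability at least $2/3$ whenever $k\ge Kk^*(T)^{2-\zeta}\log^K(Nk)$.
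\end{Corollary}

\begin{Remark}
Suppose that a bifurcating refinement of the true tree is known in advance, as in \cite{zdm}.
At most $N$ members of $\mathcal F_\varphi$ are compatible with it.
The proof of part (ii) shows that comparing their likelihoods, which takes polynomial time, succeeds with $O(\ell/\varphi)$ sites.
\end{Remark}

\begin{Remark}
Recoding Jukes--Cantor data as purines and pyrimidines gives two-state symmetric data with $\theta_e=e^{-4q_e/3}$ and the same splits.
The guarantee in terms of $\kappa$ therefore applies to that model as well.
The comparison with $k^*$ in Lemma~\ref{lem:signal} is proved only for two states.
\end{Remark}

\section{Algorithms}\label{sec:alg}

The estimator maintains a list $\D$ of probes, which we call the \emph{dictionary}.
It always contains $\sigma_1,\dots,\sigma_N$, and initially contains nothing else.
The aim is to obtain, for every clade, a member of $\D$ that is supported in the clade and estimates the state of its root almost as well as any such probe can.

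Put
\[
L=\lceil\log(Nk)\rceil,\qquad \eta=K_0\sqrt{L^3/k},\qquad \Gamma=\{\eta,2\eta,\dots\}\cap(0,1],
\]
where $K_0\ge1$ is the absolute constant of Lemma~\ref{lem:conc}.
If $\eta>1/10$ we return the empty set.
Otherwise we form $15L^2$ disjoint blocks of $\lfloor k/(15L^2)\rfloor$ sites.

Each call of the routines \textsc{Grow}, \textsc{Prune} and \textsc{Report} below takes a new block.
It divides each member of the current dictionary by its root mean square on that block, and computes the matrix $G(Y,Y')$ of empirical second moments of these normalized probes.
Thus $G$ is positive semidefinite and estimates $\ip{Y}{Y'}$.
If a root mean square vanishes, we stop and return the empty set.
Within a call, all probes under consideration belong to the dictionary with which the call began.

\subsection{Clustering around a vertex}

Probes in different clades at $u$ have correlation exactly $c_u(Y)c_u(Y')$.
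A larger correlation shows that they lie in the same clade.
The following subroutine applies this test, with a function $f:\D\to\mathbb R$ in place of $c_u$.

\medskip\noindent\textsc{Cluster}$(f)$.
Start with the partition of the leaves into singletons.
While two different classes support probes $Y$ and $Y'$, respectively, such that
\begin{equation}\label{eq:test}
G(Y,Y')-\eta>f(Y)f(Y'),
\end{equation}
merge these classes.
Return the final partition.
\medskip

A probe is used only after its whole support lies in one class.
This prevents a probe that mixes unrelated leaves from causing a false merge.

\subsection{Growing the dictionary}

Two probes in different clades at $u$ can serve as references for measuring $c_u$.
We try every pair of references, and every guess of their correlations with $\sigma_u$.

\medskip\noindent\textsc{Grow}.
For all $R_1,R_2\in\D$ and all $b_1,b_2,h,h'\in\Gamma$, do the following.
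\begin{enumerate}
\item Run \textsc{Cluster}$(f)$ with $f(Y)=\min_{j=1,2}\,(G(Y,R_j)+\eta)/b_j$.
\item Mark each class that supports a probe with $f\ge h$.
Perform step 3 once with these marks, and once for each way of removing one mark.
\item Let $\mathcal E$ be the set of probes that have $f\ge h'$ and are supported in a single marked class.
If $\mathcal E\ne\emptyset$, solve
\begin{equation}\label{eq:qp}
\min\Big\{\sum_{Y,Y'\in\mathcal E}w_Yw_{Y'}G(Y,Y'):\ w\ge0,\ \sum_{Y\in\mathcal E}w_Yf(Y)=1\Big\}.
\end{equation}
Combine the normalized probes with the optimal weights.
Scale the result so that its largest leaf coefficient is $1$, and round all coefficients down to multiples of $1/(Nk)$.
\end{enumerate}
Finally, add all the resulting probes to $\D$.
\medskip

Problem \eqref{eq:qp} is a convex quadratic program.
Its nonnegativity and weighted $\ell_1$ constraints make entrywise accuracy of $G$ sufficient, however many probes it combines.

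\subsection{Pruning the dictionary}

A call of \textsc{Grow} can square the size of the dictionary.
To reduce it, we first summarize the dictionary by statements about four leaves, of which there are at most $N^4$.

The statement $ii'|jj'$ means that the path from $i$ to $i'$ and the path from $j$ to $j'$ have no common vertex.
We allow $i=i'$ and $j=j'$, and identify statements under the obvious symmetries.
Given a set $\Q$ of statements, write $A|B$ if $ii'|jj'\in\Q$ for all $i,i'\in A$ and $j,j'\in B$.
Let $\Q$ be the smallest set that contains $ii|jj'$ for all $i\notin\{j,j'\}$ and is closed under two rules.
\begin{itemize}
\item[(R1)] If $ii'|jj'$ and $i'i''|jj'$ are present, add $ii''|jj'$.
\item[(R2)] Let $Y_1,Y_2,Y_3,Y_4\in\D$ have supports $A_1,A_2,B_1,B_2$.
Put $A=A_1\cup A_2$, $B=B_1\cup B_2$ and $G_{rs}=G(Y_r,Y_s)$.
If $A_1|B$, $A_2|B$, $A|B_1$, $A|B_2$ and
\[
(G_{12}-\eta)_+(G_{34}-\eta)_+>(G_{13}+\eta)(G_{24}+\eta),
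\]
add all the statements of $A|B$.
\end{itemize}
Define $B(i,i',j)=\{j':ii'|jj'\in\Q\}$.

\medskip\noindent\textsc{Prune}.
\begin{enumerate}
\item Compute $\Q$.
For every nonempty set $B=B(i,i',j)$ and every $b\in\Gamma$, run \textsc{Cluster}$(f)$ with
\[
f(Y)=\max\{(G(Y,R)+\eta)/b:\ R\in\D\text{ is supported in }B\}.
\]
Let $\mathcal S$ consist of all resulting classes and all singletons.
\item For each pair $A,A'\in\mathcal S$, select one pair of probes, supported in $A$ and $A'$ respectively, that maximizes $G$.
Replace $\D$ by the selected probes together with $\sigma_1,\dots,\sigma_N$.
\end{enumerate}

\subsection{The estimator}

A \emph{round} consists of \textsc{Grow}, \textsc{Grow}, \textsc{Prune}, and a \emph{phase} consists of $L+1$ rounds.
We run $\lceil\log_2N\rceil$ phases, call \textsc{Grow} once more, and finish as follows.

\medskip\noindent\textsc{Report}.
Compute $\Q$.
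Report the split of each $B=B(i,i',j)$ for which $B|B^c$ holds and both sides have at least two leaves.
For each leaf $i$, run \textsc{Cluster}$(f)$ with $f(Y)=G(Y,\sigma_i)+\eta$, and report the pendant split of $i$ if all other leaves lie in one class.
\medskip

The number of calls plus the number of phases is at most $(3L+4)\cdot2L+2\le15L^2$.
Since $|\mathcal S|\le N^4k+N$, the dictionary has polynomial size after each \textsc{Prune}, whatever its size was before.
At most two calls of \textsc{Grow} occur consecutively.
Hence
\begin{equation}\label{eq:size}
|\D|\le(Nk)^{K_1}
\end{equation}
throughout, for an absolute constant $K_1$ that does not depend on $K_0$.
Every routine takes time polynomial in $|\D|$, $N$ and $k$.
It is enough to compute $\eta$ and the normalizing factors to $O(\log(Nk))$ bits.

\section{Conclusion}

In the two-state symmetric model, polynomial time costs at most a squaring of the sequence length, up to logarithmic factors, on every tree.
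Under the planted clique hypothesis, a single large polytomy can exact this full cost.
The lower bound applies to every polynomial-time procedure, including a likelihood search followed by a penalized fit, and a reversible-jump chain run for polynomially many steps.
Such a procedure can miss a branch that the data determine with high probability.

Several questions remain.
We have not shown that $k^*(T)$ times a polylogarithmic factor suffices for every tree when computation is unlimited.
We do not know whether a gap occurs for the exact recovery of bifurcating trees, or whether the comparison with $k^*$ extends to models with more states.
It would also be valuable to obtain the same guarantee with a practical running time.

\begin{thebibliography}{99}
\bibitem{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{choi} M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. \emph{J. Mach. Learn. Res.} 12, 2011.
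\bibitem{cddk} D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. \emph{COLT}, 2023. arXiv:2211.13291.
\bibitem{ct} B. Chor and T. Tuller. Finding a maximum likelihood tree is hard. \emph{J. ACM} 53, 2006.
\bibitem{cgg} M. Cryan, L. A. Goldberg and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. \emph{SIAM J. Comput.} 31, 2001.
\bibitem{dmrsteel} C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{dmrforest} C. Daskalakis, E. Mossel and S. Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.} 25, 2011.
\bibitem{df} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8, 1980.
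\bibitem{essw} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. J. Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14, 1999.
\bibitem{ekps} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{gavryushkina} A. Gavryushkina, D. Welch, T. Stadler and A. J. Drummond. Bayesian inference of sampled ancestor trees for epidemiology and fossil calibration. \emph{PLoS Comput. Biol.} 10, 2014.
\bibitem{gms} I. Gronau, S. Moran and S. Snir. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. \emph{Random Structures Algorithms} 40, 2012.
\bibitem{hwx} B. Hajek, Y. Wu and J. Xu. Computational lower bounds for community detection on random graphs. \emph{COLT}, 2015. arXiv:1406.6625.
\bibitem{lewis} P. O. Lewis, M. T. Holder and K. E. Holsinger. Polytomies and Bayesian phylogenetic inference. \emph{Syst. Biol.} 54, 2005.
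\bibitem{lyons} R. Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 1992.
\bibitem{marchal} P. Marchal. The best bounds in a theorem of Russell Lyons. \emph{Electron. Commun. Probab.} 3, 1998.
\bibitem{mossel} E. Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{mr} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{newman} C. M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41, 1975.
\bibitem{rochhard} S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 3, 2006.
\bibitem{rochdist} S. Roch. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.
\bibitem{rs} S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields} 169, 2017.
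\bibitem{ss} M. A. Steel and L. A. Sz\'ekely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. \emph{SIAM J. Discrete Math.} 15, 2002.
\bibitem{zdm} C. Zhang, V. Dinh and F. A. Matsen IV. Non-bifurcating phylogenetic tree inference via the adaptive LASSO. arXiv:1805.11073.
\end{thebibliography}

\section{Appendix}

\subsection{Lemmas}

We first control the sampling error.
The rest of the analysis of the algorithm is deterministic.

\begin{Lemma}\label{lem:conc}
If $K_0$ is a sufficiently large absolute constant and $\eta\le1/10$, the following holds with probability at least $1-1/(Nk)$.
In every call, $|G(Y,Y')-\ip{Y}{Y'}|\le\eta$ for all $Y,Y'\in\D$, and every normalized probe has true $L^2$ norm in $[1-\eta,1+\eta]$.
\end{Lemma}

\begin{proof}
Newman's inequality \cite{newman} states that a nonnegative combination $Y$ of spins in a ferromagnetic Ising model with no external field satisfies $\E e^{tY}\le\exp(t^2\E Y^2/2)$ for all real $t$.
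Our model is of this kind once edges of length zero are contracted.
The product of two probes of unit variance is therefore sub-exponential, with absolute constants.

Condition on the earlier blocks, so that the dictionary is fixed, and scale its members to unit variance.
By Bernstein's inequality, a given empirical second moment has error greater than $\eta/4$ with probability at most $2\exp(-c\eta^2k/L^2)=2\exp(-cK_0^2L)$, where $c>0$ is absolute.
By \eqref{eq:size}, a union bound over all pairs and calls gives probability at most $1/(Nk)$ for large $K_0$.
Outside this event, dividing by the root mean squares gives both assertions.
\end{proof}

We work on this event from now on.
The next lemma needs no lower bound on $\kappa$.

\begin{Lemma}[Soundness]\label{lem:sound}
\leavevmode
\begin{itemize}
\item[(i)] If $u$ is internal and $f\ge c_u$ on $\D$, then each class of \textsc{Cluster}$(f)$ lies in one clade at $u$.
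\item[(ii)] Every statement in $\Q$ is true.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The property holds initially.
If $Y$ and $Y'$ are supported in different clades at $u$, then $G(Y,Y')-\eta\le c_u(Y)c_u(Y')\le f(Y)f(Y')$.
Thus each merge preserves the property.

(ii) The initial statements are true, and (R1) preserves truth.
Suppose that the four premises $A_1|B$, $A_2|B$, $A|B_1$, $A|B_2$ of (R2) are true, but the hulls of $A$ and $B$ share a vertex $z$.
By the premises, $z$ lies in none of the hulls of $A_1,A_2,B_1,B_2$.
Each of these four sets therefore lies in one component of $T-z$.
Since $z$ is in the hull of $A$, the sets $A_1$ and $A_2$ lie in different components.
The same is true of $B_1$ and $B_2$.
By Lemma~\ref{lem:probes}(i),
\[
\ip{Y_1}{Y_2}\ip{Y_3}{Y_4}=\prod_{r=1}^4c_z(Y_r)\le\ip{Y_1}{Y_3}\ip{Y_2}{Y_4}.
\]
So the inequality in (R2) fails.
\end{proof}

For the rest of this subsection, assume that $k\ge K\kappa^{-2}\log^{11}(Nk)$, and put
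\[
\gamma=\frac{\kappa}{400L^2},\qquad \delta=\frac{100\eta}{\gamma},\qquad s_u=4\eta\sqrt{\eps(u)/\gamma}.
\]
For a sufficiently large absolute constant $K$ we have
\begin{equation}\label{eq:small}
\delta\le\frac1{30L^2},\qquad \frac\eta\gamma\le\frac1{100},\qquad Ne^{-2L}\le\delta\kappa,\qquad \log\frac1\kappa<L.
\end{equation}
The last two inequalities follow from $\delta,\kappa\ge k^{-1/2}$.

A probe $Y\in\D$ is \emph{strong at $u$} if $c_u(Y)^2\ge\gamma/\eps(u)$.
For a clade $C$, let $\alpha(C)$ be the maximum of $c_{\pa(C)}(Y)^2$ over $Y\in\D$ supported in $C$, and call a maximizer a \emph{best probe} of $C$.
We say that $C$ is \emph{visible} if its best probe is strong at $\pa(C)$, and \emph{linked} if all its proper subclades are visible.
By the definition of $\kappa$,
\begin{equation}\label{eq:visible}
\alpha(C)\ge\frac{a(C)}{400L^2}\quad\Longrightarrow\quad C\text{ is visible}.
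\end{equation}

We will use the following calculation for reference probes.
Suppose that $\sqrt{\gamma/\eps(u)}\le c\le1$, and choose $b\in\Gamma$ with $c-\eta<b\le c$.
Then $b\ge3c/4$, so for all $y\in[0,1]$,
\begin{equation}\label{eq:reference}
\frac{yc+2\eta}{b}\le y+\frac{3\eta}{b}\le y+s_u .
\end{equation}

\begin{Lemma}[Merging]\label{lem:merge}
\leavevmode
\begin{itemize}
\item[(i)] Let $u,w$ be vertices with $\bar\eps=1-\theta(u,w)>0$.
Suppose that all paths to $u$ from the supports of $Y,Y'\in\D$ pass through $w$.
If both probes satisfy
\[
c_w\ge\tfrac12\sqrt{\gamma/\bar\eps}\qquad\text{and}\qquad 0\le f\le c_u+4\eta\sqrt{\bar\eps/\gamma},
\]
then \eqref{eq:test} holds.
\item[(ii)] Let $C$ be a linked clade facing an internal vertex $u$.
If $0\le f\le c_u+s_u$ on the members of $\D$ supported in $C$, then $C$ is contained in one class of \textsc{Cluster}$(f)$.
\end{itemize}
\end{Lemma}

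\begin{proof}
(i) Write $c=c_w(Y)$ and $c'=c_w(Y')$.
By \eqref{eq:small},
\[
f(Y)\le c\,(1-\bar\eps+8\eta\bar\eps/\gamma)\le c\,(1-0.92\bar\eps),
\]
and likewise for $Y'$.
On the other hand,
\[
G(Y,Y')-\eta\ge cc'-2\eta\ge cc'(1-0.08\bar\eps).
\]

(ii) We show by induction that each subclade of $C$ lies in one class.
Consider a subclade with internal root $w$.
The path from $u$ to $w$ is nonempty and consists of internal edges, so $1-\theta(u,w)\ge\max\{\eps(u),\eps(w)\}$.
Each child of the subclade lies in one class and supports a probe that is strong at $w$.
By (i), any two of these probes satisfy \eqref{eq:test}.
Their classes must coincide at termination.
\end{proof}

The next lemma produces a probe that avoids a specified clade $C_0$.
It assumes nothing about what is known inside $C_0$.

\begin{Lemma}[Growing]\label{lem:grow}
Let $C_0$ be a clade at $u$.
Let $C_1,\dots,C_m$ be linked clades that face $u$, are disjoint from $C_0$, and do not all lie in the same clade at $u$.
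Suppose that each supports a probe that is strong at $u$.
Let $\mathcal Y\subset\D$ be a nonempty set of probes, each supported in some $C_j$ with $j\ge1$ and each satisfying $c_u\ge\sqrt\gamma/3$.

Then \textsc{Grow} adds a probe $Z$, with support disjoint from $C_0$, such that $c_u(Z)^2\ge(1-\delta)c_u(Y)^2$ for every nonzero nonnegative combination $Y$ of $\mathcal Y$.
\end{Lemma}

\begin{proof}
Choose probes $R_1,R_2$ that are strong at $u$ and are supported in different clades at $u$.
Choose $b_j\in\Gamma$ with $c_u(R_j)-\eta<b_j\le c_u(R_j)$.
Lemma~\ref{lem:probes}(i) gives $f\ge c_u$ on $\D$.
A probe supported in one clade at $u$ is separated by $u$ from at least one $R_j$.
For such a probe, \eqref{eq:reference} gives
\begin{equation}\label{eq:faccurate}
c_u\le f\le c_u+s_u .
\end{equation}
By Lemmas~\ref{lem:sound}(i) and \ref{lem:merge}(ii), each class lies in one clade at $u$, and each of $C_1,\dots,C_m$ lies in one class.

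Let $h$ be the largest grid point not exceeding $\sqrt{\gamma/\eps(u)}$.
The classes containing $C_1,\dots,C_m$ are marked.
We claim that at most one marked class lies in $C_0$.
This is clear if $C_0$ is a singleton.
Otherwise $w=\rt(C_0)$ is internal, and $1-\theta(u,w)\ge\eps(u)$.
Any probe supported in $C_0$ with $f\ge h$ satisfies
\[
c_w\ge c_u\ge h-s_u\ge\tfrac12\sqrt{\gamma/\eps(u)} .
\]
By Lemma~\ref{lem:merge}(i), two classes in $C_0$ that supported such probes would have been merged.
This proves the claim.
Consider the execution of step 3 in which the mark in $C_0$, if there is one, is removed.

Let $h'$ be the largest grid point not exceeding $\sqrt\gamma/3$.
Then $\mathcal Y\subset\mathcal E$.
Every member of $\mathcal E$ avoids $C_0$, satisfies \eqref{eq:faccurate}, and has $c_u\ge h'-s_u\ge\sqrt\gamma/4$.
In particular, any two members have correlation at least $\gamma/16$.
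With $\rho=16\eta/\gamma$, it follows that on $\mathcal E$
\[
c_u\le f\le(1+\rho)c_u,\qquad (1-\rho)\ip{Y}{Y'}\le G(Y,Y')\le(1+\rho)\ip{Y}{Y'}.
\]
For nonzero $w\ge0$, let $c(w)$ be the correlation of $\sum_{Y\in\mathcal E}w_YY/\|Y\|_2$ with $\sigma_u$.
All terms are nonnegative, so
\[
(1+\rho)^{-1/2}c(w)\le\frac{\sum_Yw_Yf(Y)}{\sqrt{w^{\top}Gw}}\le(1+\rho)(1-\rho)^{-1/2}c(w).
\]
Problem \eqref{eq:qp} maximizes the middle expression.
Its solution therefore has $c(w)\ge(1-2\rho)\max_{w'}c(w')$.

Empirical normalization changes each weight by a factor in $[1-\eta,1+\eta]$, and so retains at least a fraction $1-2\eta$ of the correlation.
That correlation is at least $\sqrt\gamma/4$, as it is for any nonnegative combination of $\mathcal E$.
Rounding changes a probe of norm at least $1$ by at most $1/k\le\eta^2$ in norm.
It changes the correlation by at most $2\eta^2$, and so retains at least a fraction $1-\eta$.
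Altogether the correlation is at least $1-35\eta/\gamma$ times the optimum.
Squaring proves the lemma.
\end{proof}

\begin{Lemma}[Quartets]\label{lem:quartets}
If $C$ and $C'$ are disjoint linked clades, then $C|C'$ holds in $\Q$.
\end{Lemma}

\begin{proof}
We use induction on $|C|+|C'|$.
If either clade is a singleton, the statements are present initially.
Otherwise their roots $v,v'$ are distinct internal vertices.
Put $\bar\eps=1-\theta(v,v')$, so that $\bar\eps\ge\max\{\eps(v),\eps(v')\}$.

Take distinct children $C_1,C_2$ of $C$ and distinct children $C_3,C_4$ of $C'$, with best probes $Y_1,\dots,Y_4$.
By induction, $C_1|C'$, $C_2|C'$, $C|C_3$ and $C|C_4$ hold.
This gives the four premises of (R2).
Put $c_r=\sqrt{\alpha(C_r)}$, so that $c_r^2\ge\gamma/\bar\eps$.
By Lemma~\ref{lem:probes}(i),
\begin{align*}
(G_{12}-\eta)_+(G_{34}-\eta)_+&\ge c_1c_2c_3c_4\,(1-0.02\bar\eps)^2,\\
(G_{13}+\eta)(G_{24}+\eta)&\le c_1c_2c_3c_4\,(1-0.98\bar\eps)^2 .
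\end{align*}
Thus (R2) adds a statement $i_1i_2|i_3i_4$ with $i_r\in C_r$.
Rule (R1) and the four inductive relations let us replace each $i_r$ in turn by any leaf of $C_r$.
The remaining statements of $C|C'$ have one of their pairs within a single child, and hold by induction.
\end{proof}

\begin{Lemma}[Pruning]\label{lem:prune}
Let $C,C'$ be distinct clades at $u$, both visible and linked.
After \textsc{Prune}, the value of $\alpha(C)$ is at least $1-\delta$ times its previous value.
\end{Lemma}

\begin{proof}
We first show that $C\in\mathcal S$.
We may assume that $|C|\ge2$.
Choose $i,i'$ in different children of $C$, choose $j\in C'$, and put $B=B(i,i',j)$.
Lemma~\ref{lem:quartets} gives $C'\subset B$.
Every path from $j$ into $C$ meets the path from $i$ to $i'$ at $\rt(C)$, so Lemma~\ref{lem:sound}(ii) gives $B\cap C=\emptyset$.

Let $c$ be the largest value of $c_u(R)$ over $R\in\D$ supported in $B$.
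Since $C'$ is visible, $c^2\ge\gamma/\eps(u)$.
Choose $b\in\Gamma$ with $c-\eta<b\le c$.
The corresponding function $f$ satisfies $f\ge c_u$ on $\D$.
If $Y$ is supported in $C$ and $R$ in $B$, then $\ip{Y}{R}=c_u(Y)c_u(R)\le c_u(Y)c$.
By \eqref{eq:reference}, $f\le c_u+s_u$ on probes supported in $C$.
Lemmas~\ref{lem:sound}(i) and \ref{lem:merge}(ii) now show that $C$ is exactly a class.
By symmetry, $C'\in\mathcal S$ as well.

Let $\alpha,\alpha'\ge\gamma$ be the previous values of $\alpha(C),\alpha(C')$.
The pair $Y,Y'$ selected for $C,C'$ satisfies $c_u(Y)c_u(Y')\ge\sqrt{\alpha\alpha'}-2\eta$.
Since $c_u(Y')\le\sqrt{\alpha'}$, we obtain $c_u(Y)\ge(1-2\eta/\gamma)\sqrt\alpha$.
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
The running time was bounded in Section~\ref{sec:alg}.
If $\eta>1/10$, the output is empty and the hypothesis of (ii) fails, so there is nothing to prove.
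Otherwise we work on the event of Lemma~\ref{lem:conc}.

For (i), the two sides of a reported non-pendant split have disjoint hulls by Lemma~\ref{lem:sound}(ii).
They are separated by an internal edge, which has positive length.
If the pendant edge $\{i,u\}$ has length zero, then $\sigma_i=\sigma_u$, and the function used for $i$ in \textsc{Report} satisfies $f\ge c_u$.
By Lemma~\ref{lem:sound}(i), the other leaves occupy at least two classes, so this split is not reported.

For (ii), the second condition on $k$ implies the first by Lemma~\ref{lem:signal}.
Assume the first.
At any moment let $\lambda=(1-\delta)^n$, where $n$ counts the completed calls and the completed phases.
By \eqref{eq:small}, $\lambda\ge1/2$ throughout.

Let $\mathcal C_t$ be the set of children of clades with at most $2^t$ leaves.
It is closed under taking subclades, and each member has the same parent as another member.
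So if all members of $\mathcal C_t$ are visible, Lemma~\ref{lem:prune} applies to each of them.
We prove by induction that after $t$ phases,
\begin{equation}\label{eq:invariant}
\alpha(C)\ge\lambda a(C)\qquad\text{for all }C\in\mathcal C_t .
\end{equation}
The set $\mathcal C_0$ is empty.
Assume \eqref{eq:invariant}, and consider the next phase.
Call a clade $D$ \emph{small} if $|D|\le2^t$, and \emph{medium} if $2^t<|D|\le2^{t+1}$.
Two medium subclades of a medium clade $D$ cannot be disjoint.
They therefore form a chain, and their roots form a path starting at $\rt(D)$.
The small children of the clades in this chain partition $D$.
We call them the \emph{pieces} of $D$.

\emph{Step 1: small clades.}
Let $D$ be small, with $|D|\ge2$.
Its children are visible and linked by \eqref{eq:invariant} and \eqref{eq:visible}.
Apply Lemma~\ref{lem:grow} to these children and their best probes, with $u=\rt(D)$ and $C_0=D^c$.
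Together with Lemma~\ref{lem:probes}(i) and (iii), this shows that after the first \textsc{Grow},
\begin{equation}\label{eq:smallclades}
\alpha(D)\ge\lambda a(D)\qquad\text{for small }D.
\end{equation}
For singletons this always holds.

\emph{Step 2: rough probes for medium clades.}
We show that after the second \textsc{Grow},
\begin{equation}\label{eq:mediumclades}
\alpha(D)\ge\frac{\lambda a(D)}{164L^2}\qquad\text{for medium }D.
\end{equation}
Put $v=\rt(D)$.
Sort the pieces $C$ of $D$ with $d(\pa(C),v)<L$ into groups according to the two integers
\[
\lfloor d(\pa(C),v)\rfloor\qquad\text{and}\qquad\lfloor\log(1/a(C))\rfloor .
\]
Since $a(C)\ge\kappa$, there are at most $L^2$ groups.
By Lemma~\ref{lem:probes}(ii), the leaves of the remaining pieces contribute at most $Ne^{-2L}\le\kappa/2\le a(D,v)/2$ to $a(D,v)$.
The union $A$ of some group therefore satisfies $a(A,v)\ge a(D,v)/(2L^2)$.

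Let $C_1,\dots,C_m$ be the pieces in this group, and let $x=\max_ja(C_j)$.
Number them so that $u=\pa(C_1)$ is nearest to $v$ among their parents.
Then $u$ is the root of a medium subclade $M$ of $D$ containing $A$.
By Lemma~\ref{lem:probes}(i) and (ii),
\begin{equation}\label{eq:group}
a(A,v)\le\theta(u,v)^2\min\{1,mx\}.
\end{equation}
Let $Y_j$ be a best probe of $C_j$, scaled to unit variance.
We have $a(C_j)\ge x/e$ and $d(\pa(C_j),u)<1$.
Also $x\ge a(C_1)\ge\kappa/\eps(u)$.
So \eqref{eq:smallclades} gives
\[
c_u(Y_j)^2\ge\frac{x}{2e^3}\ge\frac{x}{41}\ge\frac{\gamma}{\eps(u)} .
\]
For $j\ne j'$ we have $\ip{Y_j}{Y_{j'}}\le\sqrt{a(C_j)a(C_{j'})}\le x$.
Hence
\[
c_u\Big(\sum_jY_j\Big)^2\ge\frac{m^2x/41}{m+m^2x}\ge\frac{\min\{1,mx\}}{82}.
\]
If $m=1$, this probe is already in the dictionary, up to scale.
If $m\ge2$, the pieces do not all lie in one clade at $u$, because $C_1$ is itself such a clade.
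Lemma~\ref{lem:grow} then applies with $C_0=M^c$.
In both cases we obtain a probe supported in $M$ with $c_u^2\ge(1-\delta)\min\{1,mx\}/82$.
By \eqref{eq:group} it has $c_v^2\ge(1-\delta)a(D,v)/(164L^2)$, which proves \eqref{eq:mediumclades}.

Every member of $\mathcal C_{t+1}$ is now visible by \eqref{eq:visible}.
Calls of \textsc{Grow} remove nothing.
By repeated use of Lemma~\ref{lem:prune} and $\lambda\ge1/2$, the bounds \eqref{eq:smallclades} and \eqref{eq:mediumclades} remain valid for the members of $\mathcal C_{t+1}$ throughout the phase.
In particular, these clades remain visible and linked.

\emph{Step 3: accurate probes for medium clades.}
The factor lost in Step 2 must be recovered before the next phase.
Let $D^{(j)}$ be the set of leaves of $D$ at distance less than $j$ from $\rt(D)$.
We claim that after $j$ further rounds, every medium $D\in\mathcal C_{t+1}$ supports a member $Y$ of the dictionary with
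\begin{equation}\label{eq:radius}
c_{\rt(D)}(Y)^2\ge\lambda\,a(D^{(j)},\rt(D)).
\end{equation}
This is trivial for $j=0$.
Assume it for $j$, and put $u=\rt(D)$.
Let $M$ be the largest medium subclade of $D$ with $d(\rt(M),u)\ge1$, if there is one.
Partition $D$ into $M$ and the pieces outside $M$, or just into its pieces if there is no such $M$.

Every part belongs to $\mathcal C_{t+1}$ and has its parent at distance less than $1$ from $u$.
Its best probe therefore has $c_u\ge\sqrt\gamma/e\ge\sqrt\gamma/3$.
Let $\mathcal Y$ consist of one best probe from each part.
Decompose a probe attaining $a(D^{(j+1)},u)$ according to the partition, omitting zero terms.
Its term in $M$ is supported in $M^{(j)}$.
We may thus use \eqref{eq:radius} for $M$ and \eqref{eq:smallclades} for the pieces.
By Lemma~\ref{lem:probes}(iii), some nonnegative combination of $\mathcal Y$ has $c_u^2\ge\lambda a(D^{(j+1)},u)$.

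Apply Lemma~\ref{lem:grow} to $\mathcal Y$, with $C_0=D^c$ and with the children of $D$ as $C_1,\dots,C_m$.
Then apply Lemma~\ref{lem:prune} at the end of the round.
This proves \eqref{eq:radius} for $j+1$.

Finally, Lemma~\ref{lem:probes}(ii) and \eqref{eq:small} give
\[
a(D^{(L)},u)\ge a(D,u)-Ne^{-2L}\ge(1-\delta)a(D,u).
\]
The extra factor $1-\delta$ is charged to the completed phase.
This proves \eqref{eq:invariant} for $t+1$.

\emph{Step 4: the report.}
After the last phase, the argument of Step 1 shows that the final \textsc{Grow} makes every clade visible.
Let $C,C^c$ be the two sides of an internal edge.
Lemma~\ref{lem:quartets} gives $C|C^c$.
Choose $i,i'$ in different children of $C^c$, and $j\in C$.
Then $B(i,i',j)=C$ by Lemma~\ref{lem:sound}(ii), so the split is reported.

Now let $i$ be a leaf whose pendant edge has positive length.
The function used for $i$ satisfies $0\le f\le c_i+2\eta$.
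Every internal vertex $w$ has $1-\theta(i,w)\ge\eps(w)\ge\gamma$.
By Lemma~\ref{lem:merge}(i), the best probes of any two clades at $w$ that do not contain $i$ satisfy \eqref{eq:test}.
Induction from the other leaves towards $i$ shows that they all lie in one class.
So this split is reported as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Put $\theta=1-2p$.

\emph{Part (i).}
If the assertion fails, there is a sequence with $\varphi\to0$, $T\in\mathcal F_\varphi$ and $\Sigma(T)\not\subset\Sigma(T')$ along which $d_H^2(P_T,P_{T'})=o(\varphi)$.
Write $\E$ and $\E'$ for expectations under $T$ and $T'$.
For any function $W$ of the leaf states, Cauchy--Schwarz gives
\begin{equation}\label{eq:hellinger}
|\E W-\E'W|\le d_H(P_T,P_{T'})\big(\sqrt{\E W^2}+\sqrt{\E'W^2}\big).
\end{equation}
In particular, the expectations of uniformly bounded functions differ by $o(1)$.

Suppose first that $T'$ lacks the pendant split of a leaf $i$.
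Take $j,j'$ in two other clades at the neighbor of $i$ in $T'$.
Then $\E'[\sigma_j\sigma_{j'}]=\E'[\sigma_i\sigma_j]\,\E'[\sigma_i\sigma_{j'}]$.
Under $T$, all three correlations tend to $\theta^2$.
This gives $\theta^2=\theta^4$, a contradiction.

It remains to treat the case in which $T=T_S$ and $T'$ lacks the split of $S$.
The hulls of $S$ and $S^c$ in $T'$ then share an internal vertex $z$.
Choose two distinct clades at $z$ that meet $S$, and two distinct clades at $z$ that meet $S^c$.
We can color all clades at $z$ with two colors so that each chosen pair receives both colors.
This partitions the leaves into sets $A$ and $B$, each of which meets both $S$ and $S^c$.
Under $T'$, the vectors
\begin{equation}\label{eq:independent}
(\sigma_z\sigma_i)_{i\in A}\quad\text{and}\quad(\sigma_z\sigma_i)_{i\in B}\quad\text{are independent.}
\end{equation}

Let $S_1$ be the larger of $S\cap A$ and $S\cap B$, and choose a leaf $i$ in the other one.
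Let $S_2$ be the larger of $S^c\cap A$ and $S^c\cap B$, and choose a leaf $j$ in the other one.
Let $U$ and $V$ be the majority states of $S_1$ and $S_2$, omitting one leaf where necessary to avoid ties.

In $T$, let $u$ be the vertex adjacent to $S$ and $v$ the vertex adjacent to $S^c$.
Both $S_1$ and $S_2$ have at least $\ell^2/2$ leaves.
By Hoeffding's inequality, $(U,V)=(\sigma_u,\sigma_v)$ except with probability $e^{-\Omega(\ell^2)}=o(\varphi)$.
Thus $I=\mathbf 1\{U\ne V\}$ has $\E I=\varphi+o(\varphi)$, and \eqref{eq:hellinger} gives $\E'I=O(\varphi)$.
A second use of \eqref{eq:hellinger} shows that, for uniformly bounded $F$,
\begin{equation}\label{eq:rare}
\E[IF]-\E'[IF]=o(\varphi).
\end{equation}
We may assume that $S_1\subset A$, so that $i\in B$.
There are two cases.

If $S_2\subset A$, then $j\in B$.
Take $F=\sigma_i\sigma_j-\theta^2$.
Conditioning on $\sigma_u\ne\sigma_v$ gives $\E[IF]=-2\theta^2\varphi+o(\varphi)$.
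By \eqref{eq:independent}, $\E'[IF]=\E'I\,\E'F$.
This is $o(\varphi)$, since $\E'F=\E F+o(1)=o(1)$.
We have contradicted \eqref{eq:rare}.

If $S_2\subset B$, then $j\in A$.
Take $F=F_AF_B$, where $F_A=\sigma_jU-\theta$ and $F_B=\sigma_iV-\theta$.
Conditioning on $\sigma_u\ne\sigma_v$ now gives $\E[IF]=4\theta^2\varphi+o(\varphi)$.
As before, $\E'F_A$ and $\E'F_B$ are $o(1)$.
Under $T'$, put $I_A=\mathbf 1\{U\ne\sigma_z\}$ and $I_B=\mathbf 1\{V\ne\sigma_z\}$.
The pairs $(I_A,F_A)$ and $(I_B,F_B)$ are independent by \eqref{eq:independent}, and
\[
I=I_A+I_B-2I_AI_B .
\]
Since $\E'I=O(\varphi)$, the means of $I_A$ and $I_B$ are either both $O(\varphi)$ or both $1-O(\varphi)$.
Replacing both indicators by their complements preserves the displayed identity, so we may assume the former.
Then
\[
\E'[IF]=\E'[I_AF_A]\,\E'F_B+\E'F_A\,\E'[I_BF_B]-2\,\E'[I_AF_A]\,\E'[I_BF_B]=o(\varphi).
\]
This again contradicts \eqref{eq:rare}.

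\emph{Part (ii).}
Of any two distinct members of $\mathcal F_\varphi$, one has a split that the other lacks.
By (i), their squared Hellinger distance is at least $c\varphi$, where $c>0$ depends only on $p$.
Apply Markov's inequality to the square root of the likelihood ratio.
A given wrong member has likelihood at least that of the true member with probability at most $(1-c\varphi/2)^k$.
Since $\log|\mathcal F_\varphi|=O(\ell^4)$, a union bound proves (ii).

\emph{Part (iii).}
Suppose that such an algorithm exists.
Consider a planted clique instance on $n$ vertices, with density $\nu=p/(1-p)$ and clique size $J=\lfloor n^{1/2-\zeta/8}\rfloor$.
Set $\varphi=J/n$.
Then $N=o(n)$ and
\[
k=O\big(n^{(1/2+\zeta/8)(2-\zeta)}\big)=O\big(n^{1-\zeta/4}\big)=o(n).
\]
Regard the first $k$ vertices as sites and the next $N$ as leaves.
If site $s$ and leaf $i$ are not adjacent, put $\xi_{si}=1$.
If they are adjacent, put $\xi_{si}=-1$ with probability $1-p$ and $\xi_{si}=1$ otherwise, independently.
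Choose independent uniform signs $\tau_s$, and give leaf $i$ the state $\tau_s\xi_{si}$ at site $s$.

Without a planted clique, the $\xi_{si}$ are independent and equal $-1$ with probability $\nu(1-p)=p$.
The alignment therefore has exactly the law of $k$ sites from $T_\emptyset$.

With a planted clique, consider the indicators that the $k+N$ chosen vertices belong to it.
Drawing $m$ times with and without replacement from an urn of $n$ balls in two colors gives laws at total variation distance at most $4m/n$ \cite{df}.
At a cost of $o(1)$, we may thus take the indicators to be independent with mean $\varphi$.
Let $S$ be the set of leaves in the clique.
Its size is binomial with mean $\ell^3+o(1)$, so $T_S\in\mathcal F_\varphi$ with probability $1-o(1)$.

Given $S$, each site independently belongs to the clique with probability $\varphi$.
At such a site, $\xi_{si}=-1$ with probability $1-p$ for $i\in S$.
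In all other cases this probability is $p$, and the entries are independent given the indicators.
This is exactly the law of $k$ sites from $T_S$: the clique sites are those with a substitution on the internal edge.

The algorithm now gives a polynomial-time test for a planted clique whose errors sum to at most $2/3+o(1)$.
This contradicts Assumption~\ref{assump:pc}.
\end{proof}

\subsection{Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
For any vertices, $\theta(i,j)\ge\theta(i,u)\theta(u,j)$, with equality if $u$ lies on the path from $i$ to $j$.
Summing with nonnegative weights gives (i).

For (ii), write a probe supported in $A\cup B$ as $Y_A+Y_B$, with nonnegative terms supported in $A$ and in $B$.
Their covariance is nonnegative, so $\E(Y_A+Y_B)^2\ge\E Y_A^2+\E Y_B^2$.
Also
\[
\E[(Y_A+Y_B)\sigma_u]\le\sqrt{a(A,u)}\,\|Y_A\|_2+\sqrt{a(B,u)}\,\|Y_B\|_2 .
\]
Cauchy--Schwarz gives the assertion.

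For (iii), scale $Y_j$ to have the same covariance with $\sigma_{\rt(C_j)}$ as $Y_j^*$.
The two probes then have the same covariance with $\sigma_u$, and the hypothesis gives $\E Y_j^2\le\E(Y_j^*)^2/\lambda$.
Paths between different clades pass through their roots, so $\E[Y_jY_{j'}]=\E[Y_j^*Y_{j'}^*]\ge0$ for $j\ne j'$.
Thus $\sum_jY_j$ has the same covariance with $\sigma_u$ as $\sum_jY_j^*$, and at most $1/\lambda$ times its variance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
For a clade $C$, let $Z_C$ be the conditional mean of $\sigma_{\pa(C)}$ given the states in $C$, and let $x(C)=\E Z_C^2$.
We first show that
\begin{equation}\label{eq:nonlinear}
x(C)\le\psi(a(C))\le2a(C),\qquad\text{where }\psi(a)=1-\exp\Big(-\frac{2a}{1-a}\Big)
\end{equation}
and $\psi(1)=1$.
The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi'(0)=2$.
It is concave, because $\psi''(a)=-4a(1-a)^{-4}e^{-2a/(1-a)}$.
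This gives the second inequality, and also $\theta^2\psi(a)\le\psi(\theta^2a)$ for $0\le\theta\le1$.

Passing from the root of a clade to its parent multiplies both $x$ and $a$ by the same factor $\theta_e^2$.
It therefore suffices to prove the first inequality with both quantities taken at the root $v$ of $C$.
For a singleton both equal $1$.
Otherwise we use induction, and write $x_j,a_j$ for the values of the children of $C$.

Suppose that two sets of leaves are conditionally independent given $\sigma_v$, and give posterior means $Z_1,Z_2$ for $\sigma_v$.
Their joint law has density $1+Z_1Z_2$ with respect to the product of its marginals, and their combined posterior mean is $Z=(Z_1+Z_2)/(1+Z_1Z_2)$.
Writing $\E_\otimes$ for expectation under the product law, and reading $0/0$ as $0$, we get
\[
1-\E Z^2=\E_\otimes\frac{(1-Z_1^2)(1-Z_2^2)}{1+Z_1Z_2}\ge(1-\E Z_1^2)(1-\E Z_2^2).
\]
Here we used $1/(1+t)\ge1-t$ and the symmetry of the law of $Z_1$.
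So the value of $x$ at $v$ is at most $1-\prod_j(1-x_j)$.

If some $a_j=1$, then $a(C,v)=1$ and there is nothing to prove.
Otherwise put $s=\sum_ja_j/(1-a_j)$.
By induction, $1-\prod_j(1-x_j)\le1-e^{-2s}$.
Combine optimal unit-variance probes of the children with weights $\sqrt{a_j}/(1-a_j)$.
The result has covariance $s$ with $\sigma_v$ and variance $s^2+s$.
Hence $a(C,v)\ge s/(1+s)$ and $\psi(a(C,v))\ge1-e^{-2s}$.
This proves \eqref{eq:nonlinear}.

Next let $C$ be a clade at $u$, and let $e=\{u,v\}$ be an edge of positive length that does not lead to $C$.
We claim that
\begin{equation}\label{eq:move}
1/k^*(T)\le2\eps_ea(C).
\end{equation}
Form $T'$ by detaching $C$, together with the edge leading to it, and attaching it at $v$.
If $v$ is a leaf, first replace it by an internal vertex carrying that leaf on a pendant edge of length zero.
Suppress $u$ if its degree becomes two.
In $T'$, the paths from $C$ to the remaining leaves on the $u$ side pass through $v$.
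The vertex $v$ lies in the hull of the leaves originally on the $v$ side, or at distance zero from the only such leaf.
So $T'$ lacks the split of $e$.
If the move puts two leaves at distance zero, we lengthen the edge leading to $C$ by an amount tending to zero.

Let $P_+$ and $P_-$ be the laws of the states in $C$ given the state at its point of attachment.
The joint law of $\sigma_u$, $\sigma_v$ and the leaves outside $C$ is unchanged by the move.
Given these variables, the states in $C$ have law $P_{\sigma_u}$ before the move and $P_{\sigma_v}$ after it.
Taking marginals cannot increase Hellinger distance, so
\[
d_H^2(P_T,P_{T'})\le\frac{\eps_e}2\,d_H^2(P_+,P_-)=\eps_e\,\E\Big[1-\sqrt{1-Z_C^2}\Big]\le\eps_ex(C).
\]
Now \eqref{eq:nonlinear} gives \eqref{eq:move}.

Finally, choose a clade $C$ and a positive edge $e$ at $u=\pa(C)$ with $\kappa=\eps_ea(C)$.
If $e$ does not lead to $C$, then \eqref{eq:move} gives $1/k^*(T)\le2\kappa$.
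Suppose that it does.
\begin{itemize}
\item If $\theta_e<1/2$, apply \eqref{eq:move} to $C$ and another positive edge at $u$.
This gives $1/k^*(T)\le2a(C)\le4\kappa$.
\item If $\theta_e\ge1/2$ and $C$ is a singleton, then $a(C)\ge1/4$.
Applying \eqref{eq:move} to $e$ and another clade at $u$ gives $1/k^*(T)\le2\eps_e\le8\kappa$.
\item If $\theta_e\ge1/2$ and $C$ has a child $C'$, then $a(C)\ge a(C')/4$.
Applying \eqref{eq:move} to $e$ and $C'$ gives $1/k^*(T)\le2\eps_ea(C')\le8\kappa$.
\end{itemize}
In every case $\kappa\ge1/(8k^*(T))$.
\end{proof}

\end{document}
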